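# A Short Proof That Two Error-Driven Constraint Demotion Algorithms Are Correct

Claude

*Autonomous unpublished manuscript*

This article gives a short, self-contained proof of Boersma's (2009) convergence theorem for Variationist Error-Driven Constraint Demotion (EDCD) and the Minimal Gradual Learning Algorithm (GLA). On nonvarying, fully observed data generated by a total ranking of $N$ constraints, either learner makes at most $N(N-1)$ errors. If informative data keep recurring, it ends with probability 1 in a hierarchy whose total refinements are all correct. If all constraints start in one stratum, the error bound is halved and that correct hierarchy is the target stratified hierarchy. The proof applies Tesar and Smolensky's invariant to every correct hierarchy at once. The usual construction of the target stratified hierarchy, with its supporting lemmas, then becomes unnecessary.

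*Keywords:* learnability, Optimality Theory, constraint demotion, convergence

## 1 The Goal of Learning

In Optimality Theory (Prince and Smolensky 1993/2004), each of $N$ constraints assigns a number of violations to each output candidate of an input. A total ranking prefers one candidate to another if the highest constraint that distinguishes them gives the first one fewer violations. The learner faces a *dataset* of input-output pairs, whose outputs are called *winners* and whose violations are fully known. I assume throughout that some total ranking, the *generating ranking*, prefers every winner to all of its competitors. The dataset and the candidate sets may be infinite. Tableau (1) gives a small example, with the winners checked.

(1) *A dataset with two pairs*

| Input | Candidate | $C_1$ | $C_2$ | $C_3$ |
|---|---|---|---|---|
| $i_1$ | ✓ $o_1$ | | * | |
| | $o_2$ | * | | |
| $i_2$ | ✓ $o_3$ | | | * |
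| | $o_4$ | * | * | |

A *hierarchy* $h$ gives each constraint $C$ a stratum number $h(C)\in\{1,2,\ldots\}$, counted from the top. As with numerical ranking values, a stratum keeps its number if it is vacated. A *total refinement* of $h$ is a total ranking obtained by ordering the constraints within each stratum. A total ranking gets a pair *wrong* if it prefers some competitor to the winner. A hierarchy is *correct* if none of its total refinements gets any pair of the dataset wrong.

I write $h\le g$ if $h(C)\le g(C)$ for every $C$, so that each constraint is at least as high in $h$ as in $g$. The *target stratified hierarchy* is the highest correct hierarchy: a correct $h$ such that $h\le g$ for every correct $g$. For (1), it is $\{C_1\}\gg\{C_2,C_3\}$. There can be at most one such hierarchy. That there always is one will follow from the proof.

## 2 The Two Algorithms

Both algorithms resolve ties by random permutation, following Anttila (1997). The first is Boersma's (2009) repair of Tesar's (1995) EDCD, and the second is from Boersma 1998.

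For a winner and one of its competitors, let $W$ be the set of constraints that prefer the winner, and $L$ the set that prefer the competitor. The set $W$ is nonempty, because the generating ranking prefers the winner. In particular, no total ranking leaves the two candidates tied. Let $h(W)$ be the smallest stratum number of a member of $W$.

(2) *One learning step, with current hierarchy $h$*

1. Receive a pair from the dataset.
2. Draw a fresh, uniformly random total refinement of $h$, and choose an output that is optimal under it.
3. If this output is not the winner, an *error* has occurred. Form $W$ and $L$ with this output as the competitor, and demote.
   - *Variationist EDCD:* move every $C\in L$ with $h(C)\le h(W)$ to stratum $h(W)+1$.
   - *Minimal GLA:* move the member of $L$ that is highest in the drawn refinement down one stratum.

The choice of a datum may depend on everything that happened before its arrival. Correctness does require that evidence not be withheld (Tesar and Smolensky 1998:246). I call a sequence of data *rich* if every total ranking that gets some pair of the dataset wrong gets infinitely many terms of the sequence wrong.

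This covers both of Boersma's settings. A sequence in which every pair recurs infinitely often is rich. So, with probability 1, is a sequence of independent draws from a fixed distribution that gives positive probability to each kind of informative input, where inputs of one kind are gotten wrong by the same rankings.

## 3 The Proof

(3) **Theorem.** Let the dataset be generated by a total ranking, as in section 1. Let either learner in (2) start from a hierarchy $h_0$ whose occupied strata are $1,\ldots,K$.

- **a.** On every run, the learner makes at most $N(N-1)$ errors, and at most $N(N-1)/2$ if $K=1$. It therefore reaches a final hierarchy.
- **b.** If the data are rich with probability 1, the final hierarchy is correct with probability 1.
- **c.** If the final hierarchy is correct, it is the highest of the correct hierarchies $g$ with $h_0\le g$. For $K=1$, it is the target stratified hierarchy.

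By definition, a total ranking prefers a competitor to the winner exactly when it puts some member of $L$ above all of $W$. In terms of strata, this says the following.

(4)

- **a.** If a total refinement of $h$ prefers the competitor, then its highest member $C$ of $L$ satisfies $h(C)\le h(W)$.
- **b.** If $C\in L$ satisfies $h(C)\le h(W)$, then every total refinement of $h$ that puts $C$ first in its stratum prefers the competitor.

*Proof of (3c).* Suppose that an error changes $h$ into $h'$. By (4a), under either rule at least one constraint moves down, and every constraint that moves belongs to $L$ and lands no lower than stratum $h(W)+1$. Let $g$ be any correct hierarchy with $h\le g$. By (4b), $g(W)<g(C)$ for every $C\in L$. So every constraint $C$ that moves satisfies

$$h'(C)\;\le\;h(W)+1\;\le\;g(W)+1\;\le\;g(C).\tag{5}$$

Hence $h'\le g$. Thus *the learner never passes a correct hierarchy*: if $g$ is correct and $h_0\le g$, then $h\le g$ at all times. Applied to the final hierarchy, this is (3c). For $K=1$, the condition $h_0\le g$ holds for every $g$.

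*Proof of (3a).* Take for $g$ the generating ranking, placed in strata $K,K+1,\ldots,K+N-1$. It is correct, and $h_0\le g$. Each error increases the sum of the learner's stratum numbers by at least 1, and this sum never exceeds that of $g$, which is $NK+N(N-1)/2$. If $K=1$, the sum starts at $NK$. In general it starts at no less than $NK-N(N-1)/2$, because the constraints of $h_0$, listed from the bottom up, have stratum numbers at least $K,K-1,\ldots,K-N+1$. Subtraction gives both bounds.

*Proof of (3b).* Call a datum *risky* if some total refinement of the current hierarchy gets it wrong. There are at most $N!$ refinements, so for every $n$,

$$\Pr(\text{datum } n \text{ is risky})\;\le\;N!\cdot\Pr(\text{datum } n \text{ causes an error}).\tag{6}$$

Summing over $n$ and using (3a), we find that the expected number of risky data is finite. With probability 1, then, only finitely many data are risky. On a rich sequence, an incorrect final hierarchy would make infinitely many data risky. ∎

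## 4 The Target Stratified Hierarchy as a By-Product

The proof is complete, and it never assumed that a target stratified hierarchy exists. It shows that one does. A rich sequence is always available: choose one counterexample to each of the finitely many incorrect total rankings, and present these cyclically. (If there are no incorrect rankings, every sequence is rich.) Parts (3b) and (3c), with $K=1$, then supply a highest correct hierarchy $h^*$.

This is the same hierarchy that Tesar and Smolensky obtain by filling strata from the top. Their rule admits an unplaced constraint $C$ to stratum $k$ if, whenever $C$ prefers a competitor, some constraint in an earlier stratum prefers the winner. To see that $h^*$ obeys this rule, note that by (4) a hierarchy $h$ is correct exactly when $h(W)<h(C)$ for every comparison and every $C\in L$. So each constraint in stratum $k$ of $h^*$ qualifies for that stratum. If a lower constraint also qualified, raising it to stratum $k$ would preserve all these inequalities, and $h^*$ would not be the highest correct hierarchy.

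## 5 Convergence Times

The factor $N!$ in (6) can be replaced by $N$. If a datum is risky, (4a) supplies a competitor and a constraint $C\in L$ with $h(C)\le h(W)$. The drawn refinement puts $C$ first in its stratum with probability at least $1/N$, and by (4b) the learner then errs. So if $B$ is the applicable error bound in (3a), the expected number of risky data is at most $NB$.

Now let the data be drawn independently and uniformly from $M$ pairs, as in Boersma's simulations. While the hierarchy is incorrect, each new datum is risky with probability at least $1/M$. Summing over time again, we find that the number $T$ of data needed to reach a correct hierarchy satisfies

$$\mathrm{E}[T]\le MNB.\tag{7}$$

For a learner that starts with one stratum, this bound is $MN^2(N-1)/2$.

## 6 Earlier Proofs

The theorem is Boersma's (2009:secs. 7–9), and so is the insight that drawing refinements at random gives the learner the errors it needs. His proof takes the error bounds and the properties of the target stratified hierarchy from Tesar and Smolensky (2000:91–100), and the bounds for the Minimal GLA from Boersma 1998:323–327.

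Written out in full, that route first constructs the target stratified hierarchy and shows that it is correct and highest. It then shows that demotion never passes this particular hierarchy, and extends the result to other initial states and to the second algorithm. Finally it proves correctness for finitely many inputs and extends that to infinitely many.

The idea of bounding demotion by a fixed hierarchy and counting downward moves is thus Tesar and Smolensky's. The most economical version that I know is Magri's (2012a), which compares the learner directly with a consistent total ranking. His supplementary materials treat arbitrary initial rankings. My count in (3a) is essentially his, and I claim no simplification of the error bound taken alone.

The simplification concerns the whole theorem. Comparison with one total ranking bounds the errors but does not identify the outcome. In (1), comparison with $C_1\gg C_2\gg C_3$ leaves open whether $C_3$ ends in stratum 2 or in stratum 3. Comparison with the target stratified hierarchy does identify the outcome, but that hierarchy must first be constructed and analyzed. Inequality (5) uses nothing about $g$ except its correctness, so it does both jobs with no construction, for both algorithms and all initial states. Inequality (6) then treats finite and infinite datasets together.

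The remaining ingredients also have precedents. Observation (4) is the familiar ranking condition on a winner-loser pair (see Eisner 2000:sec. 3.1, Prince 2002), and summing (6) is a standard Borel-Cantelli argument. The reasoning behind (3c) is the usual reason why an iteration of monotone operations can stop only at their least common fixed point (see the Stabilization Lemma in Apt 1999). Magri (2012b) reviews Tesar and Smolensky's analysis as a tool for finding properties that do not depend on how the data are sampled. I have not compared that review with the present argument line by line, and I claim no priority for the independence of data order that (3c) implies.

## 7 Conclusion

On nonvarying data generated by a total ranking, the correctness of Variationist EDCD and the Minimal GLA rests on two inequalities. By (5), the learner cannot pass a correct hierarchy. By (6), given rich data, it has probability zero of staying forever in an incorrect one. The error bounds, the existence of the target stratified hierarchy, and convergence to that hierarchy from a single stratum all follow.

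## References

Anttila, Arto. 1997. Deriving variation from grammar. In *Variation, change and phonological theory*, ed. by Frans Hinskens, Roeland van Hout, and Leo Wetzels, 35–68. Amsterdam: John Benjamins.

Apt, Krzysztof R. 1999. The rough guide to constraint propagation. arXiv:cs/9909009.

Boersma, Paul. 1998. *Functional phonology*. Doctoral dissertation, University of Amsterdam.

Boersma, Paul. 2009. Some correct error-driven versions of the Constraint Demotion algorithm. *Linguistic Inquiry* 40:667–686.

Eisner, Jason. 2000. Easy and hard constraint ranking in Optimality Theory: Algorithms and complexity. In *Finite-state phonology: Proceedings of the 5th Workshop of SIGPHON*, 22–33. arXiv:cs/0102019.

Magri, Giorgio. 2012a. Convergence of error-driven ranking algorithms. *Phonology* 29:213–269, with online supplementary materials.

Magri, Giorgio. 2012b. Tools for the robust analysis of error-driven ranking algorithms and their implications for modeling the child acquisition of phonotactics. Rutgers Optimality Archive 1172.

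Prince, Alan. 2002. Entailed ranking arguments. Rutgers Optimality Archive 500.

Prince, Alan, and Paul Smolensky. 1993/2004. *Optimality Theory: Constraint interaction in generative grammar*. Malden, MA: Blackwell.

Tesar, Bruce. 1995. *Computational Optimality Theory*. Doctoral dissertation, University of Colorado, Boulder.

Tesar, Bruce, and Paul Smolensky. 1998. Learnability in Optimality Theory. *Linguistic Inquiry* 29:229–268.

Tesar, Bruce, and Paul Smolensky. 2000. *Learnability in Optimality Theory*. Cambridge, MA: MIT Press.
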